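\documentclass[lettersize,journal]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,amsfonts,dsfont}
\usepackage{enumerate}
\usepackage[noadjust]{cite}
\usepackage{hyperref}
\allowdisplaybreaks[2]

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\hV}{\hat{\mathbf{V}}}
\newcommand{\En}{\mathrm{En}}
\newcommand{\De}{\mathrm{De}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Semantic Compression with Side Information: A~Proof by Exchanging One Codeword}
\author{Claude}
\date{Autonomous unpublished manuscript}
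\maketitle

\begin{abstract}
We revisit the theorem of Guo \emph{et al.} that determines the semantic rate-distortion function of a memoryless source when all alphabets are finite and both terminals see the side information. The decoder must reproduce two observed components and one hidden component, each within its own expected distortion.

We give a short, self-contained proof with no random codebook and no typical sequences. An optimal code with $M$ indices cannot be improved by overwriting its least used codeword, so, for a cost with values in $[0,1]$, no new codeword could save more than $1/M$. Achievability follows from this fact by one change of measure and the weak law of large numbers. The converse takes one application of Jensen's inequality and a limit point. The proof also shows that, at a positive rate and for a fixed weighted average of the distortions, codes that cannot be improved by exchanging one codeword are asymptotically optimal.
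\end{abstract}

\begin{IEEEkeywords}
Semantic compression, side information, rate-distortion function, exchange argument.
\end{IEEEkeywords}

\section{Introduction}
The least rate at which a memoryless source can be described within a given distortion was found by Shannon~\cite{Shannon59}. His theorem was later extended to side information shared by the encoder and the decoder~\cite{Gray72}, and to sources that the encoder sees only through noise~\cite{DT62,Witsenhausen80}. Liu, Zhang, and Poor~\cite{LZP21} modeled semantic compression by asking for both the hidden source and its observation. Guo \emph{et al.}~\cite{Guo22} added side information and a second observed component. Their main result, \cite[Theorem~1]{Guo22}, expresses the optimal rate as a minimum of conditional mutual information.

Achievability in such theorems is usually proved by random coding. The random codebook may be analyzed through joint typicality, as in~\cite{Guo22,EK11}, or through the information density \cite{Shannon59,Gallager68,CT06,KV12}. More recent proofs use the likelihood encoder~\cite{SCP16}, Poisson processes~\cite{LE18,LA21}, or a rank transform of the distortion~\cite{EF26}. The usual converse combines entropy inequalities with convexity and continuity; see~\cite{Lean26} for a recent machine-checked version without side information.

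Deterministic arguments also exist, in the tradition of Feinstein's maximal codes~\cite{Feinstein54}. Csisz\'ar and K\"orner \cite[Ch.~7]{CK11} obtain a source code from a maximal code for the backward channel, and bound its size by a channel coding converse. Saito, Yagi, and Matsushima~\cite{SYM17} select distortion balls greedily, but pass to a single-letter rate by way of~\cite{KV12}.

Outside the coding theorems, it is common to study a codebook by altering one codeword. Nemhauser, Wolsey, and Fisher~\cite{NWF78} analyzed such exchanges for submodular functions, and Arya \emph{et al.}~\cite{Arya04} did so for the $k$-median problem. Fritzke~\cite{Fritzke97} designed quantizers by moving the least useful codeword. Graf, Luschgy, and Pag\`es~\cite{GLP12} studied optimal quantizers by inserting or deleting a point.

The present paper shows that one such exchange can take the place of the covering step in the coding theorem. Neither the theorem nor the idea of an exchange is new, but we are not aware of an earlier proof along this route. The contributions are the following, all for memoryless sources and finite alphabets.
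\begin{enumerate}[1)]
\item We prove the achievability part of \cite[Theorem~1]{Guo22} from the pigeonhole principle, one change of measure, and the weak law of large numbers. Boundary values of the distortions need no separate treatment.
\item We prove the converse from Jensen's inequality and compactness. No chain rule, data processing inequality, or convexity of the rate-distortion function is used.
\item For a positive rate and a fixed weighted average of the distortions, we deduce that optimality under single exchanges implies asymptotic optimality.
\end{enumerate}

Section~\ref{sec:formulation} sets up the model and the notation. Section~\ref{sec:tradeoff} states the theorem and the property in~3). Section~\ref{sec:comparison} compares the proof with earlier ones, and Section~\ref{sec:conclusion} concludes. The proofs are written out in the appendices.

\section{Problem Formulation and Preliminaries}\label{sec:formulation}
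\subsection{Problem Formulation}
The model is that of~\cite{Guo22}. The tuples $(S_i,X_{1,i},X_{2,i},Y_i)$ are independent and identically distributed (i.i.d.) on a finite set $\cS\times\cX_1\times\cX_2\times\cY$, with pmf $p(x_1,x_2,y)p(s|x_1)$. Here $S$ is the hidden semantic information, $(X_1,X_2)$ is the observation, and $Y$ is the side information. Letters of probability zero are discarded.

The reconstruction alphabets $\hat{\cX}_1,\hat{\cX}_2,\hat{\cS}$ are finite.\footnote{This is implicit in the typicality argument of~\cite{Guo22}, and the statement needs some such condition. If $\hat{\cX}_1=\{1,2,\dots\}$, $d_1(x_1,\hat{x}_1)=1/\hat{x}_1$, and $d_2=d_s=0$, then zero distortion is achievable at rate zero, yet no single-letter distribution attains it.} The nonnegative distortion measures $d_1(x_1,\hat{x}_1)$, $d_2(x_2,\hat{x}_2)$, and $d_s(s,\hat{s})$ are bounded, and after rescaling we may take their values in $[0,1]$. The distortion between two blocks is the average over their letters.

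For $R\geq0$, put $M=\lfloor 2^{nR}\rfloor$. An $(n,2^{nR})$ code is a pair of maps
\begin{align*}
\En&:\cX_1^n\times\cX_2^n\times\cY^n\to\{1,\dots,M\},\\
\De&:\{1,\dots,M\}\times\cY^n\to\hat{\cX}_1^n\times\hat{\cX}_2^n\times\hat{\cS}^n.
\end{align*}
The rate $R$ is \emph{achievable} for $D=(D_1,D_2,D_s)$ if, for some sequence of such codes, the triple
\begin{equation}
\big(\bE d_1(X_1^n,\hat{X}_1^n),\ \bE d_2(X_2^n,\hat{X}_2^n),\ \bE d_s(S^n,\hat{S}^n)\big) \label{eq:triple}
\end{equation}
has a limit that is componentwise at most $D$. The proof applies unchanged if upper limits are used instead. The infimum of the achievable rates is denoted by $R(D_1,D_2,D_s)$. An infimum or minimum over the empty set is $+\infty$, and logarithms are to base~2.

\subsection{Preliminaries}\label{sec:prelim}
\subsubsection{The hidden source}
Write $U=(X_1,X_2)$ and $V=(\hat{X}_1,\hat{X}_2,\hat{S})$, and use boldface for blocks of length $n$. The output of a code is $\hV=f(\bU,\bY)$, where $f(\bu,\by)=\De(\En(\bu,\by),\by)$. Define
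\begin{align}
d_s'(x_1,\hat{s})&=\sum_{s}p(s|x_1)\,d_s(s,\hat{s}), \label{eq:dsprime}\\
d(u,v)&=\big(d_1(x_1,\hat{x}_1),\,d_2(x_2,\hat{x}_2),\,d_s'(x_1,\hat{s})\big). \nonumber
\end{align}
Given $(\bU,\bY)$, the letter $\hat{S}_i$ produced by the code is fixed, while $S_i$ has pmf $p(\cdot|X_{1,i})$. Thus $\bE d_s(S_i,\hat{S}_i)=\bE d_s'(X_{1,i},\hat{S}_i)$, and the triple~\eqref{eq:triple} equals $\bE d(\bU,\hV)$. This reduction is classical \cite{DT62,Witsenhausen80,LZP21}.

\subsubsection{Test distributions}
Let $\cQ$ be the compact set of pmfs $q(u,y,v)$ with marginal $p(u,y)$. The expected distortions and the value of $I(U;V|Y)$ under $q$ are
\begin{align*}
d_q&=\sum_{u,y,v}q(u,y,v)\,d(u,v),\\
I_q&=\sum_{u,y,v}q(u,y,v)\log\frac{q(u|y,v)}{p(u|y)}.
\end{align*}
Both are continuous in $q$, the second because it is a signed sum of four entropies. A pmf evaluated at blocks means the product over the letters. Both parts of the proof use the likelihood ratio
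\begin{equation*}
L_q(\bu,\by,\bv)=\frac{q(\bu|\by,\bv)}{p(\bu|\by)}=\prod_{i=1}^n\frac{q(u_i|y_i,v_i)}{p(u_i|y_i)}.
\end{equation*}
Only source blocks $(\bu,\by)$ of positive probability are considered. If $q(y,v)=0$, then $q(\cdot|y,v)$ is an arbitrary pmf.

\section{Optimal Rate-distortion Tradeoff}\label{sec:tradeoff}
\subsection{The Rate-distortion Function}

\begin{theorem}[Guo \emph{et al.}~\cite{Guo22}]\label{thm:main}
In the memoryless finite-alphabet model of Section~\ref{sec:formulation}, for all $D_1,D_2,D_s\geq0$,
\begin{equation}
R(D_1,D_2,D_s)=\min I(X_1,X_2;\hat{X}_1,\hat{X}_2,\hat{S}|Y). \label{eq:main}
\end{equation}
Here $p(\hat{x}_1,\hat{x}_2,\hat{s}|x_1,x_2,y)$ ranges over the conditional pmfs that satisfy
\begin{gather*}
\bE d_1(X_1,\hat{X}_1)\leq D_1,\qquad \bE d_2(X_2,\hat{X}_2)\leq D_2,\\
\bE d_s'(X_1,\hat{S})\leq D_s,
\end{gather*}
with $d_s'$ as in~\eqref{eq:dsprime}.
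\end{theorem}
\begin{proof}
The right side of~\eqref{eq:main} is $\min\{I_q:q\in\cQ,\ d_q\leq D\}$. The idea is as follows. A code can give up its least used codeword at a price of at most $1/M$. If the code is optimal, no fixed block can therefore save more than $1/M$. A block drawn jointly with the source according to $q$ can enlarge this saving only by the factor $L_q$, which is about $2^{nI_q}$. So an optimal code of rate $R>I_q$ does essentially as well as $q$. Conversely, $L_q$ has mean at most $M$ at the output of any code. The complete proof is in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The distortions of the codes in the proof converge to $d_q$ itself. For this reason no slack $D+\epsilon$ appears, and the limits required in the definition of achievability exist.
\end{remark}

\subsection{A Property of Locally Optimal Codes}
The proof compares a code only with codes that differ from it in one codeword. It therefore gives the following statement, which is not needed for Theorem~\ref{thm:main}.

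\begin{lemma}\label{lem:local}
In the model of Section~\ref{sec:formulation}, fix $R>0$ and nonnegative weights $\lambda=(\lambda_1,\lambda_2,\lambda_s)$ of sum one. For each $n$, take any $(n,2^{nR})$ code whose weighted distortion $\lambda\cdot\bE d(\bU,\hV)$ cannot be lowered by changing at most one value $\De(m,\by)$ and choosing a new encoder. Then
\begin{equation*}
\lim_{n\to\infty}\lambda\cdot\bE d(\bU,\hV)=\min_{q\in\cQ:\,I_q\leq R}\lambda\cdot d_q,
\end{equation*}
and no $(n,2^{nR})$ code has weighted distortion below this value.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\section{Comparison with Earlier Proofs}\label{sec:comparison}
The proof of Theorem~\ref{thm:main} consists of Section~\ref{sec:prelim} and Appendix~\ref{app:main}. To explain in what sense it is simpler, we list what the earlier methods require when they are written out for this theorem.

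\subsection{Achievability}
\subsubsection{Random coding with the information density}
This is the shortest self-contained earlier proof known to us, and the closest to ours; see \cite[Ch.~9]{Gallager68}, \cite[Ch.~10]{CT06}, and \cite[Theorem~1]{KV12}. We keep its change of measure and its use of the law of large numbers. Its other steps are to
\begin{enumerate}[i.]
\item draw a random codebook, here one for each $\by$;
\item use the independence of the codewords to write the probability of missing the level $D+\epsilon$ as an $M$th power;
\item bound that power by an inequality such as $(1-\alpha\beta)^M\leq1-\alpha+e^{-\beta M}$ for $\alpha,\beta\in[0,1]$;
\item extract a deterministic code from the ensemble;
\item return to expected distortions and remove $\epsilon$.
\end{enumerate}
The pigeonhole estimate~\eqref{eq:swap} replaces steps i--iv. Step~v disappears because we minimize the distance to the target $d_q$. This last device is in the spirit of empirical coordination~\cite{CPC10} and could also be used with random codes.

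\subsubsection{Other randomized proofs}
These also need a random ensemble and the extraction of a code, together with an auxiliary result that has its own proof. That result is the joint typicality lemma in~\cite{Guo22,EK11}, the soft-covering lemma in~\cite{SCP16}, the strong functional representation lemma in~\cite{LE18}, the Poisson matching lemma in~\cite{LA21}, and an integral formula for the ensemble distortion in~\cite{EF26}.

\subsubsection{Deterministic proofs}
The argument in \cite[Ch.~7]{CK11} needs typical sets, a maximal channel code, and a converse that bounds the size of that code. The single-letter result of~\cite{SYM17} relies on the coding theorem of~\cite{KV12}. In Appendix~\ref{app:main} the size of the code is fixed from the start, and no other coding theorem enters.

\subsection{Converse}
The converse in~\cite{Guo22} uses data processing, several chain-rule expansions, and the convexity and monotonicity of the single-letter function. We combine two familiar devices instead. One is the time-averaged distribution of a code, as in~\cite{Lean26}. The other is to bound the mean of a likelihood ratio by summing over the codewords, as in \cite[Theorem~7]{KV12}, where the ratio comes from an optimal test channel. Taking the ratio from the time-averaged distribution reduces the finite-length converse to the single chain~\eqref{eq:converse}.

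\begin{remark}
The exchange does not sharpen the known finite-length bounds. The last term of~\eqref{eq:oneshot} is $2^{nr}/M$, whereas the corresponding term in Shannon's bound \cite[Theorem~1]{KV12} is $\exp(-M/2^{nr})$. The difference has no effect on Theorem~\ref{thm:main}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We proved the finite-alphabet semantic rate-distortion theorem of~\cite{Guo22} by exchanging one codeword in an optimal code and applying Jensen's inequality to one likelihood ratio. The exchange is made separately for each block of side information, which is possible because both terminals know that block. We do not know an equally short exchange argument for side information at the decoder alone.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Achievability.}
Fix $q\in\cQ$ with $d_q\leq D$, and let $I_q<r<R$. Define the cost
\begin{equation*}
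c(\bu,\bv)=\|d(\bu,\bv)-d_q\|_\infty\in[0,1].
\end{equation*}
Among the finitely many $(n,2^{nR})$ codes, take one that minimizes $\bE c(\bU,\hV)$. The saving that a block $\bv$ offers over this code is
\begin{equation*}
g(\bu,\by,\bv)=\max\big\{c(\bu,f(\bu,\by))-c(\bu,\bv),\,0\big\}\in[0,1].
\end{equation*}

Fix $\by$ and $\bv$. Given $\bY=\by$, some index $m$ is sent with probability at most $1/M$. Alter the code for this $\by$ only: decode $m$ as $\bv$, and reassign to $m$ every $\bu$ with $g(\bu,\by,\bv)>0$. The cost of each such $\bu$ falls by exactly $g(\bu,\by,\bv)$. The cost of any other $\bu$ changes only if its index was $m$, and then by at most~1. Since the code was optimal, the expected fall cannot exceed the expected rise. Hence
\begin{equation}
\sum_{\bu}p(\bu|\by)\,g(\bu,\by,\bv)\leq\frac1M\quad\text{for all }\by,\bv. \label{eq:swap}
\end{equation}

Now let $(\bU,\bY,\bV)$ have i.i.d.\ letters with pmf $q$, and put $L=L_q(\bU,\bY,\bV)$. Then
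\begin{align}
&\bE c(\bU,\hV)-\bE c(\bU,\bV)\leq\bE g(\bU,\bY,\bV) \nonumber\\
&\leq P\{L>2^{nr}\}+2^{nr}\sum_{\by,\bv}q(\by,\bv)\sum_{\bu}p(\bu|\by)g(\bu,\by,\bv) \nonumber\\
&\leq P\{L>2^{nr}\}+2^{nr}/M, \label{eq:oneshot}
\end{align}
where the first inequality is the definition of $g$ and the third is~\eqref{eq:swap}. The second uses $g\leq1$ where $L_q>2^{nr}$, and elsewhere
\begin{equation*}
q(\bu,\by,\bv)=q(\by,\bv)\,p(\bu|\by)\,L_q\leq2^{nr}q(\by,\bv)\,p(\bu|\by).
\end{equation*}

By the weak law of large numbers, $d(\bU,\bV)\to d_q$ and $\frac1n\log L\to I_q$ in probability. As $c\leq1$ and $I_q<r<R$, the three terms $\bE c(\bU,\bV)$, $P\{L>2^{nr}\}$, and $2^{nr}/M$ tend to zero. Thus $\bE c(\bU,\hV)\to0$, which gives $\bE d(\bU,\hV)\to d_q\leq D$. So every $R>I_q$ is achievable.

\medskip
\emph{Converse.}
Given any $(n,2^{nR})$ code, let $q=q_n\in\cQ$ be the average over $i=1,\dots,n$ of the pmfs of $(U_i,Y_i,\hat{V}_i)$. Each of these triples lies in the support of $q$, so $L_q(\bU,\bY,\hV)>0$. Since $d$ is an average and $\log L_q$ is a sum over the letters,
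\begin{equation}
\bE d(\bU,\hV)=d_q,\qquad \bE\log L_q(\bU,\bY,\hV)=nI_q. \label{eq:linear}
\end{equation}
Therefore
\begin{align}
2^{nI_q}&\leq\bE L_q(\bU,\bY,\hV)=\sum_{\by}p(\by)\sum_{\bu}q\big(\bu|\by,f(\bu,\by)\big) \nonumber\\
&\leq\sum_{\by}p(\by)\sum_{m=1}^{M}\sum_{\bu}q\big(\bu|\by,\De(m,\by)\big)\leq M, \label{eq:converse}
\end{align}
where the first inequality is Jensen's, the second holds because $f(\bu,\by)$ is one of the blocks $\De(m,\by)$, and the third holds because $q(\cdot|\by,\bv)$ is a pmf. Hence $I_{q_n}\leq R$.

If a sequence of codes achieves $R$ for $D$, let $q^*$ be a limit point of $(q_n)$ in the compact set $\cQ$. By continuity, $I_{q^*}\leq R$ and $d_{q^*}\leq D$. So the feasible set in~\eqref{eq:main} is nonempty, and the minimum, which is attained by compactness, is at most $R$. In particular, when the feasible set is empty no rate is achievable, and both sides of~\eqref{eq:main} are $+\infty$. The theorem is proved.

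\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
Let $\Delta$ be the minimum in the lemma. By \eqref{eq:linear} and~\eqref{eq:converse}, every $(n,2^{nR})$ code has weighted distortion at least $\Delta$.

The derivation of \eqref{eq:swap} and~\eqref{eq:oneshot} used only that $c$ takes values in $[0,1]$ and that the alteration does not lower the expected cost. It therefore applies to the given codes, with $c=\lambda\cdot d$ and any $q\in\cQ$. Here $\bE c(\bU,\bV)=\lambda\cdot d_q$, so
\begin{equation}
\limsup_{n\to\infty}\lambda\cdot\bE d(\bU,\hV)\leq\lambda\cdot d_q\quad\text{whenever }I_q<R. \label{eq:limsup}
\end{equation}
Let $q^*$ attain $\Delta$, and let $q^\circ\in\cQ$ make $V$ constant. Put $q=(1-t)q^*+tq^\circ$ with $0<t<1$. For a fixed input distribution, mutual information is convex in the channel \cite[Theorem~2.7.4]{CT06}. Applying this for each $y$ gives $I_q\leq(1-t)R<R$. Letting $t\to0$ in~\eqref{eq:limsup} bounds the upper limit by $\Delta$, as required.

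\end{document}
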